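# Sharp Limits on Negative Interference in Bayesian Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian active learner who cares about a target parameter, and is also uncertain about nuisance parameters, can take actions that lower the expected log posterior of the true target. This *negative interference* occurs even when the data-generating process is drawn from the learner's own prior. We ask how much of it an experiment can produce, given how much the experiment teaches. We show that, under the prior, mean positive interference times mean negative interference is at most the information gained about the target times the information gained about the nuisance parameters. For adaptive experiments with arbitrarily misspecified priors, we find the exact worst case. It follows that none of $M$ equally likely data-generating processes can inflict more than $\log M$ nats of negative interference in total, and that at most $M^{(1+\sqrt{1-c^2})/2}$ of those with a given target value can inflict $c\log M$. This exponent is exact.

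## 1 INTRODUCTION

Model selection, optimization and transfer learning all require learning one part of a data-generating process (DGP) while remaining uncertain about the rest. Sloman et al. (2024) showed that in these settings an observation can be expected to move the posterior away from the true target. They called this negative interference, and found it in 25% to 58% of the DGPs that they sampled from the learner's prior. They also distinguished two objectives for the learner: the expected target information gain (ETIG), and the expected likelihood information gain (ELIG), which concerns the nuisance parameters.

Their analysis presents the ELIG as a way of reducing future interference. We ask a different question: what do these two objectives say about the interference incurred while pursuing them? The ETIG is a net figure, in which gains under some DGPs cancel losses under others. It is not apparent how large the cancelled losses can be.

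Our results show that (i) for one action, the product of the mean gain and the mean loss is at most $\mathrm{ETIG}\times\mathrm{ELIG}$ (Theorem 4.1), (ii) over an adaptive experiment, with any degree of prior misspecification, the largest possible total loss has a closed form (Theorem 4.3), (iii) with a correct prior, this worst case grows as the square root of the information acquired about the nuisance parameters (Theorem 4.4), and (iv) for a given target value, only about $\sqrt M$ of $M$ equally likely DGPs can come close to the worst case (Theorem 4.5). Each bound is sharp, and none requires smoothness or tail conditions.

## 2 PRELIMINARIES

**Notation.** Logarithms are natural. We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$. Entropy, mutual information and Kullback–Leibler divergence are $\mathrm H$, $\mathrm I$ and $\mathrm{KL}$. All spaces are standard Borel.

**Formulation.** A DGP is a pair $(\theta,\psi)$ of target and nuisance values. The value $\psi$ may have a separate coordinate for every step, as in transfer learning. An *experiment* consists of a prior $P$ on $(\Theta,\Psi)$, a likelihood density $p(y\mid x,\theta,\psi)$, a finite horizon $n$, and a policy.

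At step $t$, the policy chooses an action $x_t$, possibly at random, using the record $Z_{t-1}=(x_1,Y_1,\dots,x_{t-1},Y_{t-1})$. The learner observes $Y_t$ and applies Bayes' rule. Given $(Z_{t-1},x_t)$, the learner's predictive density is $p_t(y)$. The *target likelihood* $p_t(y\mid\theta)$ is the predictive density conditional on $\Theta=\theta$.

**Information gains.** Following Sloman et al. (2024), the target information gain under the DGP $(\theta,\psi)$ is

$$r_t(\theta,\psi)=\int p(y\mid x_t,\theta,\psi)\log\frac{p_t(y\mid\theta)}{p_t(y)}\,dy .$$

This is the expected change in the log posterior of the true target. Interference at step $t$ is negative when $r_t<0$. The two objectives are $\mathrm{ETIG}_t=\mathrm I(\Theta;Y_t)$ and $\mathrm{ELIG}_t=\mathrm I(\Psi;Y_t\mid\Theta)$, both computed under the current posterior.

**Definition 2.1 (Total interference).** Let the DGP be drawn from a population $Q$, which need not equal $P$. The total positive and negative interference are

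$$N^\pm(Q)=\mathbb E_Q\sum_{t=1}^n r_t(\Theta,\Psi)^\pm .$$

When $Q$ is a point mass we write $N^\pm(\theta,\psi)$.

Thus $N^-$ is the ground lost on the steps that are expected to mislead. We bound it using the following quantities.

**Definition 2.2 (Information totals).** With $\Theta$ drawn from $Q$, let

$$D=\mathbb E\,\mathrm{KL}(Q_{Z_n\mid\Theta}\,\|\,P_{Z_n}),\qquad D_\star=\mathbb E\,\mathrm{KL}(Q_{Z_n\mid\Theta}\,\|\,P_{Z_n\mid\Theta}),\qquad L=\mathrm I_Q(\Psi;Z_n\mid\Theta).$$

We assume that all three are finite. The first two are the biases of the predictive distribution and of the target likelihood studied by Sloman et al. (2024), applied here to the whole record. Their Proposition 4.1 becomes $N^+-N^-=D-D_\star$. When the prior is correct, meaning $Q=P$,

$$D=\mathrm I(\Theta;Z_n)=\sum_t\mathbb E\,\mathrm{ETIG}_t,\qquad D_\star=0,\qquad L=\sum_t\mathbb E\,\mathrm{ELIG}_t .$$

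## 3 RELATED WORK

**Negative interference and negative transfer.** Sloman et al. (2024) bound the target information gain from above, and give conditions under which it is unbounded below as the DGP varies. Sloman et al. (2025) extend the upper bound to transfer learning. The decomposition used in both papers immediately gives $N^-\le D_\star+L$. We show that this estimate is optimal exactly when $L\le\sqrt{DD_\star}$, and find the optimal estimate everywhere else. Hart and Rinott (2022) study a related nonmonotonicity of expected posterior probabilities.

**Variation of posteriors.** The negative part of a log-likelihood ratio has mean at most $\sqrt{\mathrm{KL}/2}$ (see Barron, 1986). For a correct prior this gives $N^-\le\sqrt{n\mathrm H(\Theta)/2}$. That estimate parallels the bound $\sqrt{2n\mathrm H(\Theta)}$ of Neyman (2013) on the variation of a martingale of posteriors. Our bounds depend on the information acquired and not on the number of steps.

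**Mutual information and conditional means.** Russo and Zou (2016) and Xu and Raginsky (2017) bound selection bias by the square root of a mutual information, under a sub-Gaussian assumption. Log-likelihood ratios need not satisfy that assumption. For continuous martingales, related square-root estimates arise in enlargement of filtrations (Yor, 1985; Ankirchner et al., 2007). For small perturbations of a fixed distribution, our one-step problem reduces to the mean–variance problem of Scarf (1958), and our examples use his two-point extremizers. To our knowledge, the bounds below for arbitrary likelihoods are new, as is the counting exponent.

**Strong data processing.** Our proof combines the variational bound of Barber and Agakov (2003) with the contraction of information through a binary channel (Ahlswede and Gács, 1976; Polyanskiy and Wu, 2017). Both tools are known, and we prove the versions that we use. The lower bound in Theorem 4.5 uses Shannon's random coding method.

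## 4 BOUNDING NEGATIVE INTERFERENCE

We address three questions. How much loss can the ETIG of one action conceal (Theorem 4.1)? How much can accumulate over an experiment (Theorems 4.3 and 4.4)? How many DGPs can be severely affected (Theorem 4.5)?

**A single action.** We begin with DGPs drawn from the learner's prior. The proof is in Appendix A.4.

**Theorem 4.1 (Product inequality).** *Consider any action with finite ETIG and ELIG, and let $r$ be its target information gain. Under the learner's prior,*

$$\mathbb E[r^+]\;\mathbb E[r^-]\le \mathrm{ETIG}\cdot\mathrm{ELIG}.$$

*Equivalently,*

$$\mathbb E[r^-]\le\tfrac12\left(\sqrt{\mathrm{ETIG}^2+4\,\mathrm{ETIG}\cdot\mathrm{ELIG}}-\mathrm{ETIG}\right).$$

*For every $\rho>0$, there are models along which $\mathrm{ELIG}/\mathrm{ETIG}\to\rho$ and the ratio of the two sides tends to one.*

The ELIG therefore has a second role: it limits the learner's exposure to interference on the current step. A learner who has computed both objectives obtains this guarantee at no further cost. For example, if $\mathrm{ELIG}\le2\,\mathrm{ETIG}$, the mean loss cannot exceed the net gain.

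**A whole experiment.** We now allow any policy and any population $Q$. The result uses the following function.

**Definition 4.2 (Interference frontier).** For $D,D_\star,L\ge0$, let

$$F(D,D_\star,L)=\inf_{s\ge0}\frac{L+\big(s\sqrt D+(1+s)\sqrt{D_\star}\big)^2}{1+2s}. \tag{1}$$

The function $F$ is nondecreasing in each argument. With $\sigma=\sqrt D+\sqrt{D_\star}$ and $\Delta=\sqrt D-\sqrt{D_\star}$, it equals

$$F(D,D_\star,L)=\begin{cases}D_\star+L,& L\le\sqrt{DD_\star},\\[2pt] \dfrac{\sigma}{2}\left(\sqrt{\Delta^2+4L}-\Delta\right),& L\ge\sqrt{DD_\star}.\end{cases} \tag{2}$$

Equation (2) and Theorem 4.3 are proved in Appendix A.3.

**Theorem 4.3 (The frontier is exact).** *Every experiment and population satisfy*

$$N^-(Q)\le F(D,D_\star,L).$$

*Conversely, fix any point of $[0,\infty)^3$. There are experiments and populations, with binary targets and outcomes, whose information totals converge to that point and whose $N^-$ converges to the value of $F$ there.*

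Up to the threshold $\sqrt{DD_\star}$, each nat learned about the nuisance parameters can add a full nat of negative interference. Beyond it the cost is sublinear. In both regimes, (2) gives

$$N^-(Q)\le D_\star+\sqrt L\,\big(\sqrt D+\sqrt{D_\star}\big).$$

For instance, suppose that the target is finite-valued and only the nuisance prior is wrong, with $\mathrm{KL}(Q\|P)=K$. Data processing gives $D_\star\le K$. Also, $D-D_\star$ is the expected increase in the log posterior of the target, which is at most $\mathrm H(\Theta)$. Hence $N^-\le K+2\sqrt{(\mathrm H(\Theta)+K)L}$.

With a correct prior, the worst case can be approached for every prescribed finite target prior. The proof is in Appendix A.4.

**Theorem 4.4 (Square-root law).** *Fix a target prior on a finite set, with entropy $H>0$, and fix $\bar L>0$. Over all experiments with this target prior for which $\sum_t\mathbb E\,\mathrm{ELIG}_t\le\bar L$,*

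$$\sup N^-(P)=\tfrac12\left(\sqrt{H^2+4H\bar L}-H\right)\le\sqrt{H\bar L}.$$

As an example, consider model selection with $Y\sim\mathcal N(f(x,\theta)+\langle x,\psi\rangle,1)$, where $\|x\|\le1$ and $\Psi\mid\Theta\sim\mathcal N(0,I_d)$. Here $L=\frac12\mathbb E\log\det(I_d+\sum_t x_tx_t^\top)\le\frac d2\log(1+n/d)$. Every policy therefore has

$$N^-(P)\le\sqrt{\tfrac12Hd\log(1+n/d)}.$$

The estimates in Section 3 give only $\frac d2\log(1+n/d)$ and $\sqrt{nH/2}$.

**Individual DGPs.** Because $Q$ is arbitrary, Theorem 4.3 can be applied to the DGPs that suffer most. This determines how numerous they can be. The proof is in Appendix A.5.

**Theorem 4.5 (Number of severely affected DGPs).** *Let $M>1$ and $\gamma(c)=\frac12(1+\sqrt{1-c^2})$.*

*(a) In any experiment, every DGP with prior mass at least $1/M$ has $N^-(\theta,\psi)\le\log M$. For each $\theta$ and $c\in(0,1]$, at most $M^{\gamma(c)}$ such DGPs with target $\theta$ have $N^-(\theta,\psi)\ge c\log M$.*

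*(b) Fix $c\in(0,1)$ and $\gamma<\gamma(c)$. For all large even $M$, there is an experiment with uniform prior on $\{0,1\}\times\{1,\dots,M/2\}$ in which at least $M^\gamma$ values of $\psi$ have $N^-(1,\psi)\ge c\log M$. Its outcomes are binary and its actions are fixed in advance.*

The exponent tends to $1/2$ as $c\uparrow1$. About $\sqrt M$ DGPs can thus simultaneously inflict almost the maximum possible interference, and no larger power of $M$ can. With a binary target, the average over all $M$ DGPs is at most $\sqrt{\log2\,\log M}$, by Theorem 4.4.

## 5 ILLUSTRATING THE BOUNDS

The examples that attain our bounds are built for that purpose. The same square-root behavior appears in an ordinary linear model under greedy design.

**Setting.** There are $d+1$ independent standard Gaussian coefficients $\xi_0,\dots,\xi_d$, with $d\ge1$. Action $i$ returns $Y\sim\mathcal N(\xi_i,1)$. The target is $\theta=\sum_i\xi_i$, and the nuisance parameters are $\psi=(\xi_1,\dots,\xi_d)$. The prior is correct, and the learner maximizes the ETIG at every step. Details are in Appendix B.

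**Proposition 5.1.** *Let $\omega_d=\arctan(2\sqrt d)$. For fixed $d$, as $n\to\infty$, we have $D\sim\frac12\log n$, $L\sim\frac d2\log n$, and*

$$\Pr(r_n<0)\to\frac{\omega_d}{\pi},\qquad N^-(P)\sim\frac{2\sqrt d-\omega_d}{2\pi}\log n .$$

**Negative interference persists.** Its probability has a positive limit, although the learner is consistent. The last three columns below give coefficients of $\log n$.

| $d$ | Limiting probability | Actual $N^-$ | Theorem 4.3 | Earlier bound $L$ |
|---|---|---|---|---|
| 1 | 0.35 | 0.14 | 0.31 | 0.5 |
| 10 | 0.45 | 0.78 | 1.35 | 5 |
| 100 | 0.48 | 2.94 | 4.76 | 50 |

As $d$ grows, the greedy learner incurs a fraction tending to $2/\pi$ of the most that any experiment with the same information totals could inflict.

## 6 CONCLUSION

We determined how much negative interference is compatible with a given amount of learning. With a correct prior, the answer is governed by the product of the learner's two objectives. With a misspecified prior, it is the frontier $F$, which also determines how many individual DGPs can be severely affected.

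Our analysis has three limitations. It assumes a correct likelihood. It measures gross losses, which gains on other steps may offset. Finally, its sharpness is over all models and horizons, so better bounds can hold for a specified model or a fixed number of steps. Finding the frontier for a fixed horizon, or for greedy policies alone, is a natural next step.

## References

Ahlswede, R. and Gács, P. (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*.

Ankirchner, S., Dereich, S. and Imkeller, P. (2007). Enlargement of filtrations and continuous Girsanov-type embeddings. *Séminaire de Probabilités XL*.

Barber, D. and Agakov, F. (2003). The IM algorithm: a variational approach to information maximization. *NeurIPS*.

Barron, A. R. (1986). Entropy and the central limit theorem. *Annals of Probability*.

Hart, S. and Rinott, Y. (2022). Posterior probabilities: nonmonotonicity, asymptotic rates, log-concavity, and Turán's inequality. arXiv:2209.11728.

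Neyman, A. (2013). The maximal variation of martingales of probabilities and repeated games with incomplete information. *Journal of Theoretical Probability*. arXiv:1208.3164.

Polyanskiy, Y. and Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. arXiv:1508.06025.

Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.

Scarf, H. (1958). A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*.

Sloman, S. J., Bharti, A., Martinelli, J. and Kaski, S. (2024). Bayesian active learning in the presence of nuisance parameters. *UAI*. arXiv:2310.14968.

Sloman, S. J., Martinelli, J. and Kaski, S. (2025). Proxy-informed Bayesian transfer learning with unknown sources. *UAI*. arXiv:2411.03263.

Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*.

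Yor, M. (1985). Entropie d'une partition, et grossissement initial d'une filtration. In *Grossissements de filtrations: exemples et applications*.

# Supplementary Material

Appendix A proves the results of Section 4. Appendix B treats the example of Section 5.

## A PROOFS OF MATHEMATICAL RESULTS

### A.1 THE ONE-STEP INEQUALITY

**Lemma A.1 (Binary strong data processing).** *Let $Y\to S\to U$ be a Markov chain with $S,U\in\{0,1\}$. Suppose that $\Pr(U=1\mid S=0)=\alpha$ and $\Pr(U=1\mid S=1)=\beta$, where $0<\alpha<\beta<1$. Then*

$$\mathrm I(U;Y)\le\eta\,\mathrm I(S;Y),\qquad \eta=\left(\sqrt{\beta(1-\alpha)}-\sqrt{\alpha(1-\beta)}\right)^2 .$$

*Proof.* Put $f(g)=\alpha(1-g)+\beta g$, so that $1-f(g)=(1-\beta)g+(1-\alpha)(1-g)$. By Cauchy–Schwarz,

$$f(g)(1-f(g))\ge g(1-g)\left(\sqrt{\alpha(1-\beta)}+\sqrt{\beta(1-\alpha)}\right)^2=g(1-g)\frac{(\beta-\alpha)^2}{\eta}.$$

Let $h$ be the binary entropy and $\chi=h\circ f-\eta h$. Then

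$$\chi''(g)=\frac{\eta}{g(1-g)}-\frac{(\beta-\alpha)^2}{f(g)(1-f(g))}\ge0 .$$

Jensen's inequality for $G=\Pr(S=1\mid Y)$ gives $h(f(\mathbb EG))-\mathbb Eh(f(G))\le\eta\,[h(\mathbb EG)-\mathbb Eh(G)]$. This is the claim. ∎

**Lemma A.2.** *Let $(\Psi,Y)$ be jointly distributed, and let $Y$ have density $q$. Let $p_0,p_1$ be densities with $d_i=\mathrm{KL}(q\|p_i)<\infty$, and put $r=\mathbb E[\log(p_1(Y)/p_0(Y))\mid\Psi]$. For all $s,\lambda>0$,*

$$(1+2s)\,\mathbb Er^-\le \mathrm I(\Psi;Y)+s^2d_0+(1+s)^2d_1+s(1+s)\left(\frac{d_0}{\lambda}+\lambda d_1\right).$$

*Proof.* Finiteness of $d_i$ makes $\log(q/p_i)$ integrable under $q$. Thus $r$ is integrable and $\mathbb Er^+-\mathbb Er^-=d_0-d_1$.

Let $S=\mathbf 1\{r<0\}$. Generate $U$ from $S$ as in Lemma A.1, using independent randomness. Since $S$ is a function of $\Psi$, we have $\mathrm I(U;Y)\le\eta\,\mathrm I(\Psi;Y)$.

Define $\tilde p(y\mid U=1)=p_0(y)$ and $\tilde p(y\mid U=0)=p_1(y)$. The difference between $\mathrm I(U;Y)$ and $\mathbb E\log[\tilde p(Y\mid U)/q(Y)]$ is an average of KL divergences, so it is nonnegative. As $U$ and $Y$ are independent given $\Psi$,

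$$\mathrm I(U;Y)\ge-d_1-\mathbb E\left[U\log\frac{p_1(Y)}{p_0(Y)}\right]=-d_1+\beta\,\mathbb Er^--\alpha\,\mathbb Er^+ .$$

Eliminating $\mathbb Er^+$ gives

$$(\beta-\alpha)\,\mathbb Er^-\le\eta\,\mathrm I(\Psi;Y)+\alpha d_0+(1-\alpha)d_1. \tag{3}$$

Set $w_0=s+(1+s)\lambda$ and $w_1=1+s+s\lambda$. Choose $\alpha=s/w_0$ and $\beta=(1+s)/w_1$. Then $\eta=\lambda/(w_0w_1)$, and

$$\frac{\beta-\alpha}{\eta}=1+2s,\qquad \frac\alpha\eta=s^2+\frac{s(1+s)}{\lambda},\qquad \frac{1-\alpha}{\eta}=(1+s)^2+s(1+s)\lambda .$$

Divide (3) by $\eta$. ∎

### A.2 BINARY OUTCOMES

All our extremal examples have outcomes in $\{-1,1\}$. The divergence between two such distributions, with means $\mu$ and $\nu$, is

$$\mathrm{kl}(\mu,\nu)=\int_\nu^\mu\frac{\mu-z}{1-z^2}\,dz .$$

Therefore, when $\mu,\nu=O(\epsilon)$,

$$\mathrm{kl}(\mu,\nu)=\tfrac12(\mu-\nu)^2\,(1+O(\epsilon^2)). \tag{4}$$

If the true mean is $\mu$, the predictive mean is $\nu_0$, and the target likelihood has mean $\nu_1$, then

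$$r=\mathrm{kl}(\mu,\nu_0)-\mathrm{kl}(\mu,\nu_1). \tag{5}$$

### A.3 PROOF OF THEOREM 4.3

**Closed form.** With $k=1+2s\ge1$, the expression in (1) is

$$\frac{\Delta^2+4L}{4k}+\frac{k\sigma^2}{4}-\frac{\sigma\Delta}{2}.$$

If $\sigma=0$, its infimum is zero, in agreement with (2). Otherwise the unconstrained minimizer is $k=\sqrt{\Delta^2+4L}/\sigma$. This is at least one exactly when $L\ge\sqrt{DD_\star}$. In the other case the minimum is at $k=1$. Substitution gives (2).

**Upper bound.** Let $C_t=(Z_{t-1},x_t)$, and let $q_t$ be the density of $Y_t$ given $(\Theta,C_t)$ under $Q$. The policy uses the same kernel under every DGP, so the actions contribute nothing to the chain rules. Hence

$$D=\sum_t\mathbb E\,\mathrm{KL}(q_t\|p_t),\qquad D_\star=\sum_t\mathbb E\,\mathrm{KL}(q_t\|p_t(\cdot\mid\Theta)),\qquad L=\sum_t\mathrm I_Q(\Psi;Y_t\mid\Theta,C_t).$$

Apply Lemma A.2 conditionally on $(\Theta,C_t)$, taking its densities $p_0$ and $p_1$ to be the predictive density and the target likelihood. Take expectations and sum over $t$ to obtain

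$$(1+2s)N^-\le L+s^2D+(1+s)^2D_\star+s(1+s)\left(D/\lambda+\lambda D_\star\right).$$

The infimum of the last parenthesis over $\lambda>0$ is $2\sqrt{DD_\star}$. Taking the infimum over $s>0$ gives (1).

**Sharpness.** Let $\Theta\in\{0,1\}$ with $P(\Theta=1)=\delta$, and let $Q(\Theta=1)=1$. Fix $u,v\ge0$ and a finitely supported variable $B$ with mean zero. Define a *block* of $\ell$ steps as follows, with $\epsilon^2=2/\ell$ and $\ell$ large.

- At step $t$, the outcome has mean $\epsilon u$ if $\theta=0$, and mean $\psi_t$ if $\theta=1$.
- Under $Q$, the $\psi_t$ are independent copies of $\epsilon B$.
- Under $P$, they are independent of each other and of $\Theta$. Each is an equal mixture of the law of $\epsilon B$ and the point $-2\epsilon v$.

Then $q_t$ has mean zero and $p_t(\cdot\mid1)$ has mean $-\epsilon v$. As $\delta\to0$, the predictive mean tends to $\epsilon u$ on each of the finitely many histories. Let $\delta\to0$ and then $\ell\to\infty$. By (4) and (5),

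$$(D,D_\star,L,N^-)\to(u^2,v^2,\mathbb EB^2,\mathbb ER^-),$$

where

$$R=(B-u)^2-(B+v)^2=(u+v)(u-v-2B). \tag{6}$$

If several blocks with independent nuisance coordinates are run in succession, the same argument applies and their limits add.

Now let $(D,D_\star,L)$ be the prescribed point. Take $u=\sqrt D$ and $v=\sqrt{D_\star}$. Choose $B$ so that $\Delta-2B$ has values $\pm\sqrt{\Delta^2+4L}$ and mean $\Delta$. Then $\mathbb EB=0$, $\mathbb EB^2=L$, and

$$\mathbb ER^-=\tfrac12(\mathbb E|R|-\mathbb ER)=\tfrac\sigma2\left(\sqrt{\Delta^2+4L}-\Delta\right).$$

This equals $F$ when $L\ge\sqrt{DD_\star}$.

If $L<\sqrt{DD_\star}$, put $a=L/\sqrt{DD_\star}$. Use three blocks of this kind, with totals

$$(aD,aD_\star,L),\qquad((1-a)D,0,0),\qquad(0,(1-a)D_\star,0).$$

They contribute $aD_\star+L$, $0$ and $(1-a)D_\star$ to $N^-$. The sum is $D_\star+L=F$. ∎

### A.4 PROOF OF THEOREMS 4.1 AND 4.4

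**Upper bounds.** When $Q=P$, Theorem 4.3 gives

$$N^-\le F(D,0,L)=\tfrac12\left(\sqrt{D^2+4DL}-D\right).$$

Since $N^+=N^-+D$, this is equivalent to $N^+N^-\le DL$. The case $n=1$ is the inequality of Theorem 4.1. The upper bound in Theorem 4.4 follows from $D\le H$, $L\le\bar L$ and monotonicity of $F$.

**Sharpness.** Label the target values by distinct points of $[0,1]$. Fix $\rho>0$ and put $\kappa=\sqrt{1+4\rho}$. Let $\psi_1,\psi_2,\dots$ be independent of each other and of $\Theta$, with $1+2\psi_t\in\{-\kappa,\kappa\}$ and $\mathbb E\psi_t=0$. Then

$$\mathbb E\psi_t^2=\rho,\qquad \mathbb E(1+2\psi_t)^\pm=(\kappa\pm1)/2 .$$

For $z\in[0,1]$, the action $(t,z)$ returns an outcome with mean $\epsilon(\theta-z)(1+\psi_t)$. At step $t$ the policy chooses $(t,z_t)$, where $z_t=\mathbb E[\Theta\mid Z_{t-1}]$. Put $A_t=\epsilon(\Theta-z_t)$.

The variable $\psi_t$ is independent of $(\Theta,Z_{t-1})$. The target likelihood therefore has mean $A_t$, and the predictive mean is zero. By (4) and (5),

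$$r_t=\tfrac12A_t^2\left(1+2\psi_t+O(\epsilon^2)\right).$$

Let $J=\frac12\sum_{t\le n}\mathbb EA_t^2$. Uniformly in $n$,

$$D=J(1+O(\epsilon^2)),\qquad L=J(\rho+O(\epsilon^2)),\qquad N^\pm=J\left(\frac{\kappa\pm1}{2}+O(\epsilon^2)\right). \tag{7}$$

Since $(\kappa^2-1)/4=\rho$, taking $n=1$ and $\epsilon\to0$ proves sharpness in Theorem 4.1.

For Theorem 4.4, fix a small $\epsilon$. The bound $D\le H$ and (7) show that $J$ stays bounded as $n\to\infty$. Hence $\mathbb E\operatorname{Var}(\Theta\mid Z_n)\to0$. On a finite set this forces $\mathrm H(\Theta\mid Z_n)\to0$, and so $D\to H$.

Letting $n\to\infty$ and then $\epsilon\to0$ gives $L\to\rho H$ and $N^-\to H(\kappa-1)/2$. For $\rho<\bar L/H$, the constraint $L\le\bar L$ holds once $\epsilon$ is small. Let $\rho\uparrow\bar L/H$. ∎

### A.5 PROOF OF THEOREM 4.5

**Part (a).** Let $Q$ be uniform on $m$ DGPs with a common target $\theta$, each of prior mass at least $1/M$. As measures,

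$$Q_{Z_n}\le\frac Mm P_{Z_n},\qquad Q_{Z_n}\le\frac Mm P_{Z_n\mid\theta}.$$

Thus $D,D_\star\le K:=\log(M/m)$. Also $L\le\log m$. Theorem 4.3 gives $N^-(Q)\le F(K,K,\log m)$, which equals $\log M$ when $m=1$.

Now let $Q$ be uniform on the DGPs being counted, and write their number as $m=M^g$. If there are none, or if $g\le1/2$, there is nothing to prove. Otherwise $\log m>K$, and (2) gives

$$c\log M\le N^-(Q)\le2\sqrt{K\log m}=2\sqrt{g(1-g)}\,\log M .$$

Hence $g\le\gamma(c)$.

**Part (b).** Choose $g$ with $\max(\gamma,1/2)<g<\gamma(c)$. Since $2\sqrt{g(1-g)}>c$, there are positive constants $b,u,v,c'$ with

$$b^2<g,\qquad v^2<1-g,\qquad u<v,\qquad c<c'<b(u+v).$$

Fix a sufficiently small $\epsilon$, depending only on these constants. Put $m=\lceil M^g\rceil$ and $n=\lceil2\epsilon^{-2}\log M\rceil$. Draw a table $(B_{j,t})_{j\le m,\,t\le n}$ of independent entries uniform on $\{-b,b\}$. The table is part of the model and is known to the learner. At step $t$ the outcome has mean

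$$\begin{cases}\epsilon u,&\theta=0,\\ -\epsilon v,&\theta=1,\ \psi>m,\\ \epsilon B_{\psi,t},&\theta=1,\ \psi\le m.\end{cases}$$

Let the true DGP be $(1,1)$, and average over the table. The pairs $(B_{1,t},Y_t)$ are i.i.d., with a law that does not depend on $M$. Each $Y_t$ is marginally uniform. The other rows of the table are independent of these pairs.

After $t$ steps, write $W_0$, $W_1$ and $V_j$ for the likelihoods of the outcomes in the three cases above, with $\psi=j$ in the third. Fix $\tau\in(0,1)$, set $t=\lfloor\tau n\rfloor$, and let $M\to\infty$. The law of large numbers and (4) give three limits in probability.

1. We have $t^{-1}\log(W_1/W_0)\to\mathrm{kl}(0,\epsilon u)-\mathrm{kl}(0,-\epsilon v)<0$. Hence $W_1/W_0\to0$.

2. We have $\log(V_1/W_1)/\log M\to\tau(b^2+v^2)(1+O(\epsilon^2))<1$. Hence $V_1/(MW_1)\to0$.

3. We have $\log(2^{-t}/W_1)/\log M\to\tau v^2(1+O(\epsilon^2))<1-g$. Given the outcomes, each $V_j$ with $j\ge2$ has mean $2^{-t}$. The conditional mean of $\sum_{j=2}^mV_j/(MW_1)$ therefore tends to zero. By the conditional Markov inequality, so does the sum itself.

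Given $\Theta=1$, the posterior odds of $\Psi\le m$ are

$$\frac{\sum_{j\le m}V_j}{(M/2-m)W_1},$$

which tend to zero by limits 2 and 3. The posterior odds of $\Theta=1$ are

$$\frac{(M/2-m)W_1+\sum_{j\le m}V_j}{(M/2)W_0},$$

which then tend to zero by limit 1. At step $t+1$, the mean of the target likelihood thus tends to $-\epsilon v$, and the predictive mean tends to $\epsilon u$.

All means lie in $[-\epsilon,\epsilon]$, so the gains $r_t$ are uniformly bounded. Apply bounded convergence, first for each $\tau$ and then over $\tau\in(0,1)$. By (4) and (5), the average over tables satisfies

$$\frac{\mathbb E\,N^-(1,1)}{\log M}=\frac n{\log M}\int_0^1\mathbb E\,r^-_{\lfloor\tau n\rfloor+1}\,d\tau\;\longrightarrow\;\mathbb ER^-+O(\epsilon^2).$$

Here $R$ is given by (6), with $B$ uniform on $\{-b,b\}$. The event $B=b$ shows that $\mathbb ER^-\ge b(u+v)$. The limit therefore exceeds $c'$ for small $\epsilon$.

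By symmetry, the same holds for every row. For all large $M$, some table consequently satisfies

$$\frac1m\sum_{j\le m}N^-(1,j)\ge c'\log M .$$

Each term is at most $\log M$ by part (a). At least $(c'-c)m$ terms must therefore be at least $c\log M$. This number exceeds $M^\gamma$ for large $M$. ∎

## B DETAILS OF THE ILLUSTRATIVE EXAMPLE

Suppose that action $i$ has been taken $n_i$ times. The coefficients are independent under the posterior, with variances $s_i=1/(1+n_i)$. Put $\Sigma=\sum_i s_i$. Conditioning on the target reduces the variance of $\xi_i$ by $s_i^2/\Sigma$, so

$$\mathrm{ETIG}(i)=-\tfrac12\log\left(1-\frac{s_i^2}{\Sigma(1+s_i)}\right).$$

This is largest for the largest $s_i$. The greedy policy therefore chooses a least-sampled coefficient, and the counts differ by at most one.

For the action $i$ chosen at step $t$, put

$$A=\mathbb E[\xi_i\mid\Theta,Z_{t-1}]-\mathbb E[\xi_i\mid Z_{t-1}],\qquad B=\xi_i-\mathbb E[\xi_i\mid\Theta,Z_{t-1}].$$

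Given the record and the action, these are independent centered Gaussians with variances

$$a=s_i^2/\Sigma=1/t+O(t^{-2}),\qquad b=s_i-a=d/t+O(t^{-2}).$$

Hence $\mathrm{ETIG}_t=\frac12\log\frac{1+a+b}{1+b}\sim\frac1{2t}$ and $\mathrm{ELIG}_t=\frac12\log(1+b)\sim\frac d{2t}$. Summing gives the asymptotics of $D$ and $L$. Integrating the Gaussian log densities gives

$$2r_t=\log\frac{1+a+b}{1+b}+\frac{1+(A+B)^2}{1+a+b}-\frac{1+B^2}{1+b}.$$

Represent $(A,B)$ in law as $(\sqrt a\,G_1,\sqrt b\,G_2)$, where $G_1,G_2$ are independent standard Gaussians. In this representation, $2t\,r_t$ converges in $L^1$ to

$$X=G_1^2+2\sqrt d\,G_1G_2 .$$

Polar coordinates show that $X$ has the law of $E\,(1-\sqrt{1+4d}\cos\Omega)$. Here $E$ is exponential with mean one, and $\Omega$ is independent and uniform on $[-\pi,\pi]$. This variable is negative exactly when $|\Omega|<\omega_d$. Thus $\Pr(X<0)=\omega_d/\pi$, and

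$$\mathbb EX^-=\frac1{2\pi}\int_{-\omega_d}^{\omega_d}\left(\sqrt{1+4d}\cos\omega-1\right)d\omega=\frac{2\sqrt d-\omega_d}{\pi}.$$

Since $X$ has no atom at zero, $\Pr(r_t<0)\to\omega_d/\pi$. Summing $\mathbb Er_t^-\sim\mathbb EX^-/(2t)$ completes the proof of Proposition 5.1. ∎
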